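\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[margin=1.25in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Square Law for the Conditional Validity\\ of Conformal Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Input-conditional coverage cannot be guaranteed without assumptions, so it is usually judged by diagnostics computed on held-out data.
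We determine how much such diagnostics can reveal.
For any family of diagnostics that use $s$ labelled points, we construct from $O(s^2)$ points a marginally valid conformal predictor that they cannot tell from an exactly conditionally valid one.
Nothing is assumed about the data distribution or the functions that the diagnostics search over, and the family may have exponentially many members.
The quadratic cost is optimal, and the conditional-coverage variance is a diagnostic that forces it.
In any convex model with a known input distribution, the construction also gives true PAC-style guarantees: whatever can be verified with $s$ labels and a correct guess of the distribution can be certified with $O(s^2)$ labels and no guess.
This bound is also tight.
It implies that goodness-of-fit testing is at most quadratically cheaper than estimation in every convex class of densities bounded above and below.
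\end{abstract}

\section{Introduction}
\label{sec:intro}

A conformal predictor uses data $D$ to attach a set $\Gamma(X)\subseteq\cY$ to each input $X\in\cX$, in such a way that
\begin{equation}
\label{marginal}
\P_{XYD}\{Y\in\Gamma(X)\}\geq 1-\alpha .
\end{equation}
Its performance at a given input is $P_D=p_D(X)=\P\{Y\in\Gamma(X)\mid X,D\}$.
For continuous inputs, no informative method controls this quantity at every input and for every distribution \citep{vovk2012,lei2014}.

\citet{colombo2026} studies the weaker, PAC-style requirement
\begin{equation}
\label{pac}
\P_{XD}(P_D\geq 1-\alpha-\Delta)\geq 1-\delta .
\end{equation}
That paper obtains $\Delta$ from the Markov and Cantelli inequalities and proposes $\Var_X(P_D)$ as a measure of conditional validity.
Its empirical bound assumes that an accurate estimate of $p_D$ is already available.
Two questions remain, and they apply equally to other diagnostics, such as worst-slab coverage \citep{cauchois2021} and $L_1$-ERT \citep{braun2025}.
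How much data does a predictor need in order to look conditionally valid to a diagnostic?
How much does it cost to certify \eqref{pac} when no accurate estimate is supplied?

We show that both answers are the square of the sample size of the diagnostic.
Theorem~\ref{theorem repair} starts from any estimate of the law of $Y$ given $X$, with Kullback--Leibler error $\kappa$, and repairs it with $n$ labelled points.
Afterwards, none of $J$ prescribed procedures that use $s$ new points can distinguish real labels from labels drawn from the repaired estimate with advantage above
\begin{equation}
\label{headline}
\sqrt{\frac{s^2\kappa+s\log(8J)}{n}} .
\end{equation}
The procedures are arbitrary and may inspect the estimate.
Corollary~\ref{corollary conformal} turns this into a distribution-free statement about conformal predictors.
Theorem~\ref{theorem variance} shows that order $s^2\kappa$ points are needed to pass a test of $\Var_X(P_D)=0$.
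In the worst case, therefore, no diagnostic is harder to pass than the variance.

Theorem~\ref{theorem certify} and Corollary~\ref{corollary certify} remove the need for an accurate estimate in every convex model.
They reduce the construction of predictors satisfying \eqref{pac}, the estimation of any measure of conditional validity, and the testing of any convex null hypothesis to tests of simple null hypotheses.
Theorem~\ref{theorem groups} shows that the quadratic cost of this reduction cannot be lowered.
Theorem~\ref{theorem learning} derives from it a general inequality between the sample sizes of testing and estimation.

\subsection{Related work}

Distribution-free relaxations of conditional validity typically fix a class of subgroups or weight functions of limited complexity \citep{barber2021,jung2023,gibbs2025}, or a distribution over such functions \citep{leeren2025}.
\citet{tibshirani2026} recast the impossibility results in terms of hypothesis testing.
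Diagnostics that learn the coverage function are developed by \citet{braun2025} and \citet{zhou2026}.
\citet{leebarber2021} show that repeated inputs permit inference from about $\sqrt M$ points when $X$ takes $M$ values. Our lower bounds use a collision statistic of the same kind.

The closest precedent for Theorem~\ref{theorem repair} is outcome indistinguishability \citep{dwork2021}, which builds on multicalibration \citep{hebert2018}.
Comparing real with simulated labels, and using a successful distinguisher to improve the estimate, are ideas from that work.
It also treats distinguishers with several samples, by a hybrid argument, so feasibility at polynomial cost is not new.
A hybrid argument divides the advantage by $s$.
Combined directly with boosting, it takes order $s^2$ rounds, each with a new hybrid sample of size $s$.
Our update takes order $s$ rounds, which gives the optimal sample size.
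Sequential forecasters that pass any given test were found by \citet{sandroni2003} and \citet{vovkshafer2005}; here the predictor is frozen before the test starts.
We also use the aggregation of \citet{vovk1990} and the principle that a test martingale defines an improved forecast \citep{vovk2021}.
A Bayesian counterpart of the factor $s^2/n$ appears in correlation rounding and in information-theoretic de Finetti theorems \citep{raghavendra2012,brandao2013}.

On finite alphabets, tolerant testing can be almost quadratically harder than testing a simple null \citep{valiant2011}.
\citet{chiesa2018} bound the benefit of an untrusted hint in distribution testing in terms of its length. Theorem~\ref{theorem certify} places no limit on that length.
\citet{gerber2024} observed a square relation between testing and estimation in several nonparametric classes.
\citet{jia2025} proved the corresponding inequality for orthosymmetric convex sets in the Gaussian sequence model.
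Theorem~\ref{theorem learning} gives it for bounded densities, with no symmetry and no logarithmic loss.

\section{Method}
\label{sec:method}

All observations are independent copies of $(X,Y)$, where $X\sim\P_X$ and $Y\mid X\sim g(\cdot\mid X)$.
We call a conditional law of the label a \emph{kernel}.
The spaces are standard Borel, all maps are taken to be measurable, and logarithms are natural.
The error of a kernel $q$ is its excess logarithmic loss,
\[
L(q)=\E_X\KL\{g(\cdot\mid X)\,\|\,q(\cdot\mid X)\}.
\]

A \emph{block} is a sample $B=(X_i,Y_i)_{i=1}^s$.
An \emph{audit} is any function $\varphi(q;B)\in[0,1]$ of a kernel and a block, for example the rejection probability of a randomized test.
Let $B^q$ be the block with the same inputs and with labels redrawn independently from $q(\cdot\mid X_i)$.
The audit cannot tell $q$ from $g$ if $\varphi(q;B)$ and $\varphi(q;B^q)$ have nearly the same mean.

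\subsection{Repairing a kernel}
\label{section repair}

Fix an initial kernel $q_0$ and countably many audits $\varphi_j$, with weights $w_j>0$ such that $W=\sum_jw_j\leq1$.
Split $n=sT$ points into blocks $B_1,\dots,B_T$.

\subsubsection*{Bets}

For each $j$, each sign, and each integer $k\geq0$ with $2^k\leq4\sqrt T$, let $\lambda=\pm2^k/\sqrt T$ and define the \emph{bet} $a=(j,\lambda)$ by
\begin{equation}
\label{bet}
\psi_a(q;B)=\frac{e^{\lambda\varphi_j(q;B)}}{\E\{e^{\lambda\varphi_j(q;B^q)}\mid X_1,\dots,X_s\}},
\qquad \omega_a=\frac{w_j2^{-k}}{8}.
\end{equation}
The weights $\omega_a$ add up to at most $W/2$.
Give the remaining weight $\omega_0\geq1-W/2$ to the constant bet $\psi_0=1$.
Every bet takes values in $[e^{-4},e^4]$ and, given the inputs, has mean one when the labels are drawn from $q$.

\subsubsection*{Update}

In round $t$, average the bets according to their past success,
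\begin{equation}
\label{mixture}
\Psi_t(\cdot)=\frac{\sum_a\omega_aR_{a,t-1}\,\psi_a(q_{t-1};\cdot)}{\sum_a\omega_aR_{a,t-1}},
\qquad R_{a,t}=\prod_{u=1}^t\psi_a(q_{u-1};B_u).
\end{equation}
Integrate out the last $s-i$ labels to obtain
\[
H_i(x_{1:s},y_{1:i})=\int\Psi_t(x_{1:s},y_{1:s})\prod_{l>i}q_{t-1}(\mathrm dy_l\mid x_l).
\]
Thus $H_0=1$ and $H_s=\Psi_t$.
Let $e_i(x,y)$ be the ratio $H_i/H_{i-1}$, evaluated on $B_t$ after its $i$th point has been replaced by $(x,y)$, and set
\begin{equation}
\label{update}
q_t(\mathrm dy\mid x)=q_{t-1}(\mathrm dy\mid x)\;\frac1s\sum_{i=1}^se_i(x,y).
\end{equation}
This is a kernel, because $\int e_i(x,y)\,q_{t-1}(\mathrm dy\mid x)=1$ for every $x$.
The update favours the labels that would have helped the bets if they had been observed at $x$.
The output $\hat q$ is drawn uniformly from $q_0,\dots,q_{T-1}$.
The construction uses no knowledge of $\P_X$, $g$ or $L(q_0)$.

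\begin{theorem}[Repair bound]
\label{theorem repair}
Let $\kappa=L(q_0)$ and let $B$ be a new block.
For every data distribution and every $j$,
\begin{equation}
\label{repair bound}
\bigl|\E\varphi_j(\hat q;B)-\E\varphi_j(\hat q;B^{\hat q})\bigr|
\leq\sqrt{\frac{s\kappa+\log(8/w_j)}{T}} .
\end{equation}
Moreover, $\E L(\hat q)\leq\kappa+W/s$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theorem repair}]
We may assume $\kappa<\infty$.
Each $e_i$ lies in $[e^{-8},e^8]$, so all expectations below are finite.
Let $(X,Y)$ be a new point. By \eqref{update} and concavity of the logarithm,
\[
L(q_{t-1})-L(q_t)=\E_{XY}\log\Bigl\{\frac1s\sum_{i=1}^se_i(X,Y)\Bigr\}
\geq\frac1s\sum_{i=1}^s\E_{XY}\log e_i(X,Y).
\]
Condition on $B_1,\dots,B_{t-1}$, which fixes the functions $H_i$.
Replacing the $i$th point of $B_t$ by $(X,Y)$ does not change the law of the block.
Hence $\E\log e_i(X,Y)=\E\log H_i(B_t)-\E\log H_{i-1}(B_t)$.
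The sum over $i$ telescopes, and
\begin{equation}
\label{one round}
s\,\E\{L(q_{t-1})-L(q_t)\}\geq\E\log\Psi_t(B_t).
\end{equation}
By \eqref{mixture}, $\prod_{u\leq t}\Psi_u(B_u)=\sum_{a}\omega_{a}R_{a,t}$.
Summing \eqref{one round} and keeping one term of this sum gives, for every $a$ and $t$,
\begin{equation}
\label{all rounds}
s\,\E L(q_t)+\sum_{u=1}^t\E\log\psi_a(q_{u-1};B_u)\leq s\kappa+\log(1/\omega_a).
\end{equation}
For the constant bet, $\log(1/\omega_0)\leq-\log(1-W/2)\leq W$. This proves the bound on $\E L(\hat q)$.

Let $A$ be the difference inside the absolute value in \eqref{repair bound}, and let $\beta=s\kappa+\log(8/w_j)$.
If $\beta\geq T$, there is nothing to prove.
Otherwise, choose $k$ with $2\sqrt\beta\leq2^k<4\sqrt\beta$ and take $a=(j,\lambda)$, where $\lambda=\pm2^k/\sqrt T$ has the sign of $A$.
Hoeffding's lemma, applied to the denominator in \eqref{bet}, gives
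\[
\log\psi_a(q;B)\geq\lambda\bigl[\varphi_j(q;B)-\E\{\varphi_j(q;B^q)\mid X_1,\dots,X_s\}\bigr]-\lambda^2/8 .
\]
Since $B_u$ is independent of $q_{u-1}$, the sum in \eqref{all rounds} with $t=T$ is at least $T(|\lambda||A|-\lambda^2/8)$.
Using $L\geq0$ and rearranging,
\[
\sqrt T\,|A|\leq\frac{\beta}{2^k}+\frac{2^k}{8}+\frac{k\log2}{2^k}
\leq\frac34\sqrt\beta+\frac{\log2}{2}\leq\sqrt\beta ,
\]
where the last step uses $\beta\geq\log8$.
\end{proof}

Equal weights on $J$ audits give \eqref{headline}.
Passing $e^{s\kappa}$ audits thus costs at most twice as much as passing one.

\subsection{Conformal predictors that pass every diagnostic}
\label{section conformal}

Suppose there are $K$ labels.
In regression, the label can be taken to be the index of one of $K$ intervals containing the residual $|Y-f(X)|$.
We assume $q_0\geq1/(2K)$, which can be arranged by averaging with the uniform kernel.
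Then $\kappa\leq\log(2K)$ for every data distribution.

Order the labels at $x$ by decreasing $q(\cdot\mid x)$, or by increasing residual in regression, and use the score of \citet{romano2020},
\[
U_q(x,y,v)=\sum_{y'\prec y}q(y'\mid x)+v\,q(y\mid x),
\qquad
\Gamma_{q,\tau}(x)=\{y:U_q(x,y,V)\leq\tau\}.
\]
Here $V$ is uniform on $[0,1]$ and is drawn independently for each point.
Compute $\hat q$ with $s=2m$.
Let $\tau$ be the $\lceil(1-\alpha)(m+1)\rceil$th smallest score on $m$ new calibration points, with $\tau=1$ if this rank exceeds $m$.
The predictor is $\Gamma=\Gamma_{\hat q,\tau}$.

A \emph{diagnostic} is any $[0,1]$-valued function $d(\hat q,\tau,X_{1:m},Z_{1:m})$ of the predictor, $m$ new inputs and their coverage indicators $Z_i=\one\{Y_i\in\Gamma(X_i)\}$.
We compare it with an ideal experiment.
There, $\tau^*$ is the same order statistic of $m$ independent uniform variables and, given $\tau^*$, the $Z_i^*$ are independent Bernoulli$(\tau^*)$ variables.
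All of them are independent of $\hat q$ and of the inputs.
In the ideal experiment, $\Var_X(P_D)=0$ and the coverage at every input, averaged over calibration, is $\E\tau^*\geq1-\alpha$.

\begin{corollary}[Distribution-free conformal bound]
\label{corollary conformal}
Given diagnostics $d_j$ with weights $w_j$, the audits can be chosen so that, for every data distribution, $\Gamma$ satisfies \eqref{marginal}, $\E L(\hat q)\leq L(q_0)+1/(2m)$, and, for all $j$,
\begin{multline*}
\bigl|\E d_j(\hat q,\tau,X_{1:m},Z_{1:m})-\E d_j(\hat q,\tau^*,X_{1:m},Z^*_{1:m})\bigr|\\
\leq\sqrt{\frac{4m^2\log(2K)+2m\log(8/w_j)}{n}} .
\end{multline*}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{corollary conformal}]
Given $\hat q$, the calibration and test scores are exchangeable, which gives \eqref{marginal}.
Define $\varphi_j(q;B)$ by calibrating on the first half of $B$, evaluating $d_j$ on the second half, and averaging over the variables $V$.
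Then $\E\varphi_j(\hat q;B)$ is the first expectation in the statement.
If $Y\sim q(\cdot\mid x)$, the score $U_q(x,Y,V)$ is uniform for every $x$.
The $2m$ scores of $B^{\hat q}$ are therefore independent uniform variables, independent of $\hat q$ and of the inputs.
So $\E\varphi_j(\hat q;B^{\hat q})$ is the second expectation, and Theorem~\ref{theorem repair} applies.
\end{proof}

In particular, a diagnostic that raises an alarm with probability $\eta$ in the ideal experiment does so on $\Gamma$ with probability at most $\eta+o(1)$ when $m=o(\sqrt n)$, for fixed $K$ and $w_j$.
This holds uniformly over data distributions and input spaces.
The corollary does not say that $\Gamma$ is conditionally valid, so it is consistent with the impossibility results.

Diagnostics that must exhibit a subgroup are cheaper to pass.
Suppose an audit also reads $r$ labelled points that are never redrawn.
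Supplying $r$ new points in each round and conditioning on them, the proof of Theorem~\ref{theorem repair} goes through with $T=n/(r+s)$.
Let $\hat G$ be the subgroup that a given algorithm selects from $\hat q$ and $r$ new points.
Taking $s=1$ gives
\[
\bigl|\P\{X\in\hat G,\ Y\notin\Gamma_{\hat q,1-\alpha}(X)\}-\alpha\P(X\in\hat G)\bigr|
\leq\sqrt{(r+1)(\kappa+\log8)/n}.
\]
The cost is linear in $r$, as in boosting for multicalibration.

\subsection{From verification to certification}
\label{section certify}

Passing an audit implies real validity when a model makes the audit sound.
In this subsection and the next, $\P_X$ is known.
Let $\cG$ be a convex set of kernels whose joint laws with $\P_X$ form a closed set in total variation.
For each $q\in\cG$, let $\cB(q)$ be an arbitrary set of kernels, those under which it would be a mistake to act on $q$.

We call $(\cG,\cB)$ \emph{verifiable with $s$ labels at level $\eta$} if, for each $q\in\cG$, there is a test $\varphi(q;\cdot)$ on $s$ points that rejects with probability at most $\eta$ when $g=q$, and at least $1-\eta$ when $g\in\cB(q)$.
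The test needs to accept only when the guess $q$ is exactly right.
It may reject an estimate with a very small error, so inserting an ordinary estimator comes with no guarantee.

\begin{theorem}[Certification bound]
\label{theorem certify}
Let $(\cG,\cB)$ be verifiable with $s$ labels at level $\eta$, and suppose some $q_0\in\cG$ has $L(q_0)\leq\kappa$ for all $g\in\cG$.
For any $\varepsilon>0$, there is a procedure that uses
\begin{equation}
\label{sample size}
n=s\bigl(\lceil(s\kappa+3)/\varepsilon^2\rceil+1\bigr)
\end{equation}
labelled points and either abstains or returns some $\hat q\in\cG$, such that
\begin{enumerate}
\item[(i)] for every kernel $g$, it returns a $\hat q$ with $g\in\cB(\hat q)$ with probability at most $\eta$;
\item[(ii)] for every $g\in\cG$, it abstains with probability at most $\eta+\varepsilon$.
\end{enumerate}
With $K$ labels, one can always take $\kappa=\log K$.
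\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theorem certify}]
We use Theorems~2.1 and~2.2 of \citet{csiszar1975}.
If a convex set of probability measures is closed in total variation and contains some $Q$ with $\KL(Q\|R)<\infty$, then $\KL(\cdot\|R)$ has a minimizer $Q^*$ in the set, and $\KL(Q\|R)\geq\KL(Q\|Q^*)+\KL(Q^*\|R)$ for every $Q$ in the set.
Applied to joint laws with marginal $\P_X$, this says that projecting a kernel onto $\cG$ does not increase $L$ when $g\in\cG$.
The uniform kernel on $K$ labels has $L\leq\log K$, so its projection proves the last claim.

Run the construction of Section~\ref{section repair} with the single audit $\varphi$, of weight one, for $T=\lceil(s\kappa+3)/\varepsilon^2\rceil$ rounds.
Project onto $\cG$ after each update.
The projection exists because $q_{t-1}\in\cG$ has divergence at most $8$ from the updated kernel.
Apply the test $\varphi(\hat q;\cdot)$ to one new block, and return $\hat q$ if it accepts.

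The last block is independent of $\hat q$, which gives (i).
If $g\in\cG$, the projections preserve \eqref{one round}, and hence \eqref{repair bound}.
Since $\E\varphi(\hat q;B^{\hat q})\leq\eta$ and $\log8<3$, the test rejects with probability at most $\eta+\varepsilon$.
\end{proof}

\begin{corollary}[Conditional validity without an accurate estimate]
\label{corollary certify}
In each case below, assume that $(\cG,\cB)$ is verifiable with $s$ labels at level $\eta$, and let $n$ be given by \eqref{sample size} with $\kappa=\log K$.
In (b) and (c), the labels are the coverage indicators of a fixed predictor, so $K=2$ and kernels are coverage functions.
\begin{enumerate}
\item[(a)] Let $\cB(q)$ contain the $g\in\cG$ under which $\Gamma_{q,1-\alpha}$ has conditional coverage below $1-\alpha-\Delta$ on more than a fraction $\delta$ of the inputs.
Use $\Gamma_{\hat q,1-\alpha}$, or all of $\cY$ after an abstention.
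For every $g\in\cG$,
\[
\P_{XD}(P_D\geq1-\alpha-\Delta)\geq1-\delta-\eta ,
\]
and an abstention has probability at most $\eta+\varepsilon$.
\item[(b)] Let $F$ be any real functional and $\cB(q)=\{p\in\cG:|F(p)-F(q)|>\Delta\}$.
For every $p_D\in\cG$, $n$ labels suffice to estimate $F(p_D)$ within $\Delta$, with probability at least $1-2\eta-\varepsilon$.
\item[(c)] Let $\cB(q)=\cB$ for all $q$.
Then $n$ labels suffice to test the whole class $\cG$ against $\cB$, with both error probabilities at most $\eta+\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{corollary certify}]
In (a), outside the event in (i), at most a fraction $\delta$ of the inputs have coverage below $1-\alpha-\Delta$.
In (b), report $F(\hat q)$ and add the probabilities in (i) and (ii).
In (c), accept $\cG$ unless the procedure abstains.
\end{proof}

With $F=\Var_X$, part (b) supplies the variance required by the Cantelli bound of \citet{colombo2026}, although $\hat q$ need not be close to $p_D$.
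Part (c) applies to the usual notions of approximate conditional validity.
An upper bound on the variance or on $L_1$-ERT, and a lower bound on worst-slab or pointwise coverage, each define a convex class.

Unlabelled data can replace knowledge of $\P_X$ when estimating the variance.
Suppose the hypotheses of (b) hold, with the same $s$, for all finitely supported input distributions.
Run the procedure for the empirical law of $N$ unlabelled inputs, drawing $n$ indices with replacement and requesting their labels.
Abstain if an index repeats, which has probability at most $n^2/(2N)$.
By Hoeffding's inequality for $p_D$ and $p_D^2$, the variance under the empirical law is within $3t$ of $\Var_X(P_D)$ with probability at least $1-4e^{-2Nt^2}$.
The number of labels is unchanged.

\subsection{The cost of verifying an estimator}
\label{section learning}

An assumed error bound for an estimate of $p_D$ could also be checked directly.
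The next result limits how cheap this can be.
Identify kernels with densities with respect to $\P_X\otimes\nu$, for a probability measure $\nu$ on $\cY$, and let $\|\cdot\|$ be the corresponding $L^2$ norm.
Binary labels give coverage functions, and a one-point input space gives density estimation.

\begin{theorem}[Testing and estimation]
\label{theorem learning}
Let $\cG$ be a closed convex set of densities with values in $[a,1/a]$, and let $\cB(q)=\{g\in\cG:\|g-q\|>\rho\}$.
If $(\cG,\cB)$ is verifiable with $s$ labels at level $1/8$, then there is an estimator $\hat g$ based on
\[
n=\bigl\lceil C_a(\rho^2s^2+\rho^{-2})\bigr\rceil
\]
points such that $\P(\|\hat g-g\|\leq8\rho)\geq7/8$ for all $g\in\cG$.
The constant $C_a$ depends only on $a$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theorem learning}]
We first bound the local packing numbers of $\cG$.
Fix $q_0\in\cG$ and let $\cG'=\{g\in\cG:\|g-q_0\|\leq8\rho\}$.
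This set is closed and convex.
Bounding $\KL$ by $\chi^2$ gives $L(q_0)\leq\kappa=64\rho^2/a$ on $\cG'$.
Apply Theorem~\ref{theorem certify} to $\cG'$ with $\varepsilon=1/8$.
From $n_0\leq s(64s\kappa+194)$ points, it finds a density within $\rho$ of any $g\in\cG'$ with probability at least $5/8$.
Among $J$ elements of $\cG'$ at mutual distances above $2\rho$, it therefore identifies the true one with that probability.
The mutual information between a uniform choice of element and the sample is at most $n_0\kappa$, so Fano's inequality gives $\frac58\log J\leq n_0\kappa+\log2$.
Hence
\[
\log J\leq\Lambda=C_a'(1+s^2\rho^4),
\]
where we may take $C_a'\geq1$.

The rest follows the local entropy method of \citet{lecam1973} and \citet{birge1983}.
For $r\geq8\rho$, the map $g\mapsto q_0+(8\rho/r)(g-q_0)$ sends the ball of radius $r$ in $\cG$ into $\cG'$.
Every such ball is thus covered by at most $e^\Lambda$ balls of radius $r/4$ centred in $\cG$.
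By iteration, a ball of radius $2\cdot4^j\rho$ is covered by at most $e^{j\Lambda}$ balls of radius $2\rho$.
Let $\cN$ be a maximal subset of $\cG$ with mutual distances above $4\rho$.
It has at most $e^{j\Lambda}$ elements within $2\cdot4^j\rho$ of $g$, and in particular it is finite.

Let $\hat g$ minimize $\|h\|^2-2n^{-1}\sum_ih(X_i,Y_i)$ over $h\in\cN$.
Choose $h^*\in\cN$ with $\|h^*-g\|\leq4\rho$, and take $h\in\cN$ with $r=\|h-g\|>8\rho$.
The criterion at $h$ minus the criterion at $h^*$ is an average of $n$ independent terms.
Each has mean $r^2-\|h^*-g\|^2\geq3r^2/4$ and variance at most $4\|h-h^*\|^2/a\leq9r^2/a$, and differs from its mean by at most $4/a$.
By Bernstein's inequality, the average is nonpositive with probability at most $e^{-anr^2/40}$.
Summing over the shells $2\cdot4^j\rho<r\leq2\cdot4^{j+1}\rho$,
\[
\P(\|\hat g-g\|>8\rho)\leq\sum_{j\geq1}\exp\bigl\{(j+1)\Lambda-16^jan\rho^2/10\bigr\}.
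\]
This is at most $1/8$ when $an\rho^2\geq5\Lambda$.
\end{proof}

So, if estimation within $8\rho$ requires $n\gg\rho^{-2}$ points, the model contains a guess whose verification at accuracy $\rho$ requires at least order $\sqrt n/\rho$ points.

\section{Validation on extremal examples}
\label{sec:examples}

We test the bounds on two analytic examples, which show that the term $s^2\kappa$ is necessary up to a constant factor.

\subsection{Data and methods}

Let $X$ be uniform on $\{1,\dots,M\}$.
Equivalently, $X$ may be continuous, with all functions constant on $M$ cells of equal mass.
Fix $b\in(0,1/40]$.
Below, $c$, $C$ and $M_0$ are positive absolute constants.
For binary responses $Z_i$ with conditional mean $p(X_i)$, a function $q$ with values in $[0,1]$, and $\gamma\in\{0,1\}$, define
\[
\hat V_{q,\gamma}=\frac1{s(s-1)}\sum_{i\neq j}
\bigl(M\one\{X_i=X_j\}-\gamma\bigr)\{Z_i-q(X_i)\}\{Z_j-q(X_j)\}.
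\]
Its mean is $v=\E_X(p-q)^2-\gamma\{\E_X(p-q)\}^2$.
In particular, $\hat V_{0,1}$ is unbiased for $\Var_X(p)$.

\begin{lemma}
\label{lemma collision}
For $s=\lceil C\sqrt M/b^2\rceil$, the test that rejects when $\hat V_{q,\gamma}>b^2/64$ distinguishes $v=0$ from $v\geq b^2/32$, with both error probabilities at most $1/20$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma collision}]
Each summand has second moment at most $M$.
Its conditional mean given $(X_i,Z_i)$ is $\{Z_i-q(X_i)\}\{(p-q)(X_i)-\gamma\E_X(p-q)\}$, which has second moment at most $v$.
The variance formula for $U$-statistics gives
\[
\Var(\hat V_{q,\gamma})\leq\frac{4v}{s}+\frac{2M}{s(s-1)}.
\]
Apply Chebyshev's inequality with deviation $b^2/64$ if $v=0$, and $v/2$ if $v\geq b^2/32$, and take $C$ large.
\end{proof}

We keep this value of $s$ throughout the section. Note that $s^2b^2$ is of order $M/b^2$.

\subsection{Conditional-coverage variance}

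Let $Y\in\{0,1\}$ and $g_\sigma(1\mid x)=0.1+b\sigma_x$, where $\sigma\in\{-1,1\}^M$.
The kernel $q_0(1\mid x)=0.1$ has $L(q_0)\leq12b^2$.

Some efficiency requirement is needed in a lower bound.
A predictor that tosses a coin to choose between $\cY$ and the empty set has constant coverage and uses no data.
Its expected size is twice its coverage.
We call a fitted predictor \emph{informative} if its expected size, given $D$, is at most $2\E_X(P_D)-1/2$.
For $\alpha=0.1$, the oracle predictor is informative, since it has coverage $0.9$ and expected size at most $1.2$.

\begin{theorem}[Tightness for diagnostics]
\label{theorem variance}
Let $M\geq M_0$ and $n\leq cs^2b^2$.
For every algorithm that builds a possibly randomized predictor from $n$ labelled points, there is a $\sigma$ for which the following holds with probability at least $4/5$.
Either the predictor is not informative, or the test based on $\hat V_{0,1}$ and $s$ new coverage indicators rejects $\Var_X(P_D)=0$.
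\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theorem variance}]
Draw $\sigma$ uniformly, and include the algorithm's training randomness in $D$.
Let $u_y(x)$ be the probability that the fitted predictor includes $y$ at $x$, and put $d=u_1-u_0$.
The coverage function is
\[
p_\sigma(x)=u_0(x)+d(x)(0.1+b\sigma_x).
\]
Since $2p_\sigma\leq u_0+u_1+|d|$, an informative predictor has $\E_X|d|\geq1/2$, and hence $\E_Xd^2\geq1/4$.

Given $D$, the signs $\sigma_x$ are independent. Let $\mu_x$ be their conditional means.
By Pinsker's inequality,
\[
\tfrac12\sum_x\E\mu_x^2\leq I(\sigma;D)\leq12nb^2,
\]
where $I$ is mutual information.
Choose $c$ so that $n\leq M/(2000b^2)$.
Markov's inequality then gives $\E_X\mu_X^2\leq1/8$ with probability at least $9/10$.

Fix $D$ with $\E_Xd^2\geq1/4$ and $\E_X\mu_X^2\leq1/8$.
Let $\sigma'$ be an independent copy of $\sigma$ given $D$, and put $\xi_x=d(x)(\sigma_x-\sigma'_x)$.
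These variables are independent, centred and bounded by $2$, and
\[
\frac1M\sum_x\E(\xi_x^2\mid D)=2\E_X\{d^2(1-\mu_X^2)\}\geq\frac14 .
\]
By Chebyshev's inequality, $\E_X\xi_X^2\geq3/16$ and $(\E_X\xi_X)^2\leq1/16$, except with probability $O(1/M)$.
In that case, $\Var_X(p_\sigma-p_{\sigma'})=b^2\Var_X(\xi_X)\geq b^2/8$.
By the triangle inequality for standard deviations, $\Var_X(p_\sigma)$ and $\Var_X(p_{\sigma'})$ cannot then both be below $b^2/32$.
Therefore
\[
\P\{\Var_X(p_\sigma)<b^2/32\mid D\}^2=O(1/M),
\]
and this probability is at most $1/20$ for $M\geq M_0$.
By Lemma~\ref{lemma collision}, the probability of an informative predictor that passes the test is at most $1/10+1/20+1/20$.
This is an average over $\sigma$, so some $\sigma$ satisfies the same bound.
\end{proof}

In this example, Theorem~\ref{theorem repair} makes the diagnostic accept after $O(s^2b^2)$ points.
For $\alpha=0.1$ and small $b$, the resulting predictor is informative with high probability.
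Indeed, as $b\to0$, the bound on $\E L(\hat q)$ gives $\E|\hat q(1\mid X)-0.1|\to0$.
The threshold and the coverage then tend to $0.9$ in probability, and the expected size tends to $1$.
The upper and lower bounds therefore match.

\subsection{Worst-group coverage}

Now let the labels be coverage indicators, and consider all coverage functions with $|p-0.9|\leq b$.
For a family of subgroups $G$, let $F(p)=\min_G\E\{p(X)\mid X\in G\}$, and define
\[
\cG=\{p:F(p)\geq0.9-b/2\},\qquad\cB=\{p:F(p)\leq0.9-b\}.
\]
The class $\cG$ is closed and convex, and $q_0=0.9$ gives $\kappa\leq12b^2$.

\begin{theorem}[Tightness for certification]
\label{theorem groups}
For $M\geq M_0$, there is a family of subgroups, each of mass at least $2/5$, for which $(\cG,\cB)$ is verifiable with $s$ labels at level $1/20$, while every test of $\cG$ against $\cB$ with $n\leq cs^2b^2$ labels has worst-case error probabilities that add up to at least $0.9$.
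\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theorem groups}]
We use the soft-covering argument of \citet{wyner1975}.
Draw two lists $S$ and $S'$, each of $J=\lfloor e^{M/200}\rfloor$ independent uniform sign vectors.
By Hoeffding's inequality and a union bound, except with probability $6e^{-M/100}$,
\begin{equation}
\label{code}
|\E_X\sigma_X|,\ |\E_X\sigma'_X|,\ |\E_X\sigma_X\sigma'_X|\leq1/5
\qquad\text{for all }\sigma\in S,\ \sigma'\in S'.
\end{equation}
Let $p_\sigma(x)=0.9+b\sigma_x$.
Let $\ell_\sigma$ be the likelihood ratio of $n$ points under $p_\sigma$ relative to $q_0$, and let $\ell_S$ and $\ell_{S'}$ be its averages over the two lists.
Under $q_0$, $\E\ell_\sigma^2\leq(1+12b^2)^n$.
For fixed data, $\ell_S$ and $\ell_{S'}$ are independent averages with the same mean.
Averaging over the lists and over data drawn under $q_0$,
\[
\E(\ell_S-\ell_{S'})^2\leq2e^{12nb^2}/J .
\]
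Choose $c$ so that $n\leq M/(4800b^2)$. The right side then tends to zero as $M\to\infty$.
For $M\geq M_0$, we can therefore fix lists that satisfy \eqref{code} and whose mixtures are within $0.1$ in total variation.
Doing so for the largest allowed $n$ covers all smaller $n$.

Take the subgroups $G=\{x:\sigma'_x=-1\}$, for $\sigma'\in S'$.
They have mass at least $2/5$, and $p_{\sigma'}\in\cB$.
For $\sigma\in S$, \eqref{code} gives
\[
|\E(\sigma_X\mid X\in G)|=\frac{|\E_X\sigma_X(1-\sigma'_X)|}{\E_X(1-\sigma'_X)}\leq\frac{2/5}{4/5}=\frac12,
\]
so $p_\sigma\in\cG$.
The bound on total variation proves the claim about tests of $\cG$ against $\cB$.

Finally, the means of any $q\in\cG$ and $p\in\cB$ differ by at least $b/2$ on some subgroup, so $\E_X(p-q)^2\geq b^2/10$.
Lemma~\ref{lemma collision} with $\gamma=0$ gives verifiability.
\end{proof}

\section{Discussion}
\label{sec:discussion}

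The results support the variance measure of \citet{colombo2026} in a precise sense.
Diagnostics that exhibit a subgroup can be passed at linear cost, every diagnostic can be passed at quadratic cost, and the variance can force the quadratic cost.
They also limit what any diagnostic proves.
If a predictor was fitted to $n$ points with knowledge of the diagnostic, passing it on $o(\sqrt n)$ points is possible under every distribution, and is by itself no evidence of conditional validity.
Such evidence has to come from a model, as in Corollary~\ref{corollary certify}.

There are three limitations.
First, the repair is explicit, but it integrates the audits over simulated labels, and we make no claim about running time.
Second, its efficiency guarantee concerns logarithmic loss, which controls the size of the prediction sets only indirectly.
Third, the square law is tight in the worst case only.
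For a particular convex class, the cost of certification lies between the cost of verification and a constant times its square, and we do not have a formula that locates it in this range.

\end{document}
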